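# On the Optimal Universal Compression Rate under a Regular Recurrence Law, with Application to the Sliding Window Lempel-Ziv Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n$ be the recurrence time of an $n$-block in a stationary ergodic source with finite alphabet. Suppose that $E\log R_n=f(n)+o(g(n))$, where $f(n)=hn+g(n)$ and $g$ is smooth, concave, sublinear and regularly varying of index $\alpha\in(0,1]$. Suppose also that $\log R_n$ obeys a weak upper tail bound. We determine the best rate at which $N$ symbols of such a source can be compressed universally. It is $h+(1+o(1))g'(\lambda)$, the slope of the tangent to $f$ at $\lambda=f^{-1}(\log N)$. One code, which does not know $f$, attains it in expectation. For $0\le h<1$ we construct a family of binary sources on almost all of which any given code needs this rate at all large lengths.

The Sliding Window Lempel-Ziv (SWLZ) algorithm with window $N$ attains only the slope $f(\lambda)/\lambda$ of the chord, so its redundancy is $1/\alpha$ times the optimum. We prove this for the whole class when $h=0$, and under a concentration condition when $h>0$. When $R_n$ is of order $n^d$ with suitable tails and $d>1$, the optimal rate is of order $N^{-1/d}$, and SWLZ loses a factor of order $\log N$. Finally, we show that entropy dimension does not determine the growth of recurrence times.

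## I. Introduction

### A. SWLZ Algorithm and Sources with Long Memory

Wyner and Ziv [2] and Ornstein and Weiss [3] showed that $n^{-1}\log R_n$ tends to the entropy rate. This law underlies the proofs that the SWLZ algorithm is asymptotically optimal [4], [5].

Jain and Bansal [1] asked what replaces it at zero entropy. They considered sources with $\log R_n\approx f(n)$ for a sublinear $f$. For a window of size $w$ they arrived at a compression ratio of about $\log w/f^{-1}(\log w)$, with irrational rotations as the main example. They also asked for sources with other functions $f$, and conjectured that entropy dimension $\alpha$ corresponds to $f(n)=n^\alpha$.

At zero entropy every universal code has limiting ratio zero, so optimality is a question about the rate of convergence. The same question arises at positive entropy for laws such as $f(n)=hn+n^\alpha$, which have been discussed as models of the block entropy of text since Hilberg [6]. We determine the best rate that a regular recurrence law can guarantee, and compare it with the rate of SWLZ. The table shows three cases, under the tail conditions of Sections III and V.

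| Recurrence law | SWLZ, window $N$ | Best universal rate, $N$ symbols |
|---|---|---|
| $\log R_n\approx n^\alpha$, $0<\alpha<1$ | $(\log N)^{1-1/\alpha}$ | $\alpha(\log N)^{1-1/\alpha}$ |
| $\log R_n\approx hn+n^\alpha$, $0<h,\alpha<1$ | $h+(h^{-1}\log N)^{\alpha-1}$ | $h+\alpha(h^{-1}\log N)^{\alpha-1}$ |
| $R_n\approx n^d$, $d>1$ | $\Theta(N^{-1/d}\log N)$ | $\Theta(N^{-1/d})$ |

Section II explains where SWLZ loses. Section III defines the source classes and proves an identity for recurrence times. Section IV uses the identity to design a code with rounded pointers.

### B. Lower Bounds for Universal Codes

Shields [7] proved that no redundancy rate holds for all ergodic sources, so some hypothesis is needed. Hershkovits and Ziv [8] and Ziv [9] gave nonasymptotic coding and converse theorems, for one length of training data at a time. The idea of describing a match relative to an already decoded context is found in [8]. What we add on the coding side is a bound in terms of ordinary recurrence times alone.

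The closest lower bound is due to Dębowski [10]. He constructed a nonergodic process whose ergodic components have $2^{\Theta(n^\alpha)}$ words of length $n$. On average over the components, every code needs $\Omega((\log N)^{1-1/\alpha})$ bits per symbol. The order of magnitude in the first row of the table is thus his. A bound of this precision cannot decide whether SWLZ is optimal, and it does not cover the other two rows.

Individual strings with bounded word complexity are studied by Mauduit and Moreira [11], by Kociumaka, Navarro and Prezza [12], and by Stucky-Mack [13]. These are worst-case counting problems, with no lower bound imposed on recurrence times.

Our converse has the form of Rissanen's [14], in that it holds for almost every member of one family and for all large lengths. The family is a random nonsingular feedback shift register [15] with infinitely many feedback lengths. The main difficulty is to show that its words do not recur too early.

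The main theorems are stated in Section V and proved in Section VI. Section VII treats entropy dimension, and Section VIII concludes.

## II. Motivation

The calculation in this section is heuristic. Suppose that $\log R_n\approx\sqrt n$, an example mentioned in [1]. A window of size $w$ contains matches of length about $\lambda=\log^2w$. SWLZ spends $\log w$ bits on each pointer, which gives the ratio $1/\log w$.

Now use only the last $\epsilon\lambda$ symbols of a match for new data, and let the first $(1-\epsilon)\lambda$ symbols overlap data that is already decoded. The decoder can mark all occurrences of this known part in the window. They are about $w^{\sqrt{1-\epsilon}}$ apart, so the low order digits of the pointer are not needed. The remaining digits give the ratio
$$\frac{(1-\sqrt{1-\epsilon})\log w}{\epsilon\lambda}\;\longrightarrow\;\frac1{2\log w}\qquad(\epsilon\to0).$$

Two things must be proved. The saving must persist when occurrences are clustered, since we assume no mixing. And no other method may save more.

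## III. Recurrence Times and Match Lengths

A *source* is a two-sided stationary ergodic process $X$ with law $\mu$ on a finite alphabet $A$. We write $T$ for the left shift, take logarithms to base 2, and put $\beta=\lceil\log|A|\rceil$. Define
$$R_n=\min\{r\ge1:X_{1-r}^{n-r}=X_1^n\},\qquad \rho(n)=E\log R_n .$$
A window of size $w$ offers a match of length $n$ exactly when $R_n\le w$.

Let $H_n$ be the entropy of $X_1^n$, and let $p(n)$ be the number of $n$-words of positive probability. Kac's lemma [16] states that $E(R_n\mid X_1^n)=1/\mu(X_1^n)$. With Jensen's inequality it gives
$$ER_n=p(n),\qquad \rho(n)\le H_n\le\log p(n).\tag{1}$$

**Definition 1.** A function $f(t)=ht+g(t)$ with $h\ge0$ is a *regular law of index* $\alpha\in(0,1]$ if:

- $g$ is continuous on $[0,\infty)$ and $g(0)=0$;
- $g'$ is continuous on $(0,\infty)$ and decreases strictly to $0$;
- $tg'(t)/g(t)\to\alpha$ as $t\to\infty$.

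Its *match length* is $\lambda_w=f^{-1}(\log w)$.

**Observation 1.** Integrating $g'/g$ shows that $g(t)=t^{\alpha+o(1)}$, and that
$$g(st)/g(t)\to s^\alpha,\qquad g'(st)/g'(t)\to s^{\alpha-1}$$
locally uniformly in $s>0$. Likewise $f$ is regularly varying, with index $1$ if $h>0$ and $\alpha$ if $h=0$. Hence $\log\lambda_w=\Theta(\log\log w)$, and $\log w'\sim\log w$ implies $\lambda_{w'}\sim\lambda_w$. We use these facts without further comment.

**Definition 2.** For a regular law $f$, the class $\mathcal C(f)$ consists of the sources with
$$\rho(n)=f(n)+o(g(n)),\tag{2}$$
$$\mu\big(\log R_n>(1+\epsilon)f(n)\big)=o(g(n)/n)\quad\text{for every }\epsilon>0.\tag{3}$$

Such a source has entropy rate $h$, by [3] and the uniform integrability that (1) provides. Condition (3) limits the cost of blocks without a match. By (1) and Markov's inequality it holds whenever $\log p(n)\le(1+o(1))f(n)$. For $h>0$ it is much weaker than the exponential deviation bounds of [1].

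**Definition 3.** For $d\ge1$, the class $\mathcal P(d)$ consists of the sources for which there are $C$, $\sigma>1/d$ and $\kappa>0$ with
$$\mu(R_n>sn^d)\le Cs^{-\sigma},\qquad \mu(R_n<n^d/s)\le Cs^{-\kappa}\qquad(n,s\ge1).\tag{4}$$

For example, in an aperiodic linearly recurrent subshift $R_n/n$ is bounded above and away from zero [17]. Thus $\mathcal P(1)$ contains the Sturmian sources whose angle has bounded partial quotients.

Now consider a block $X_1^l$ and its *context* $X_{1-k}^0$, where $k,l\ge1$. Call $r\ge0$ a *candidate* if $X_{1-k-r}^{-r}=X_{1-k}^0$. Put
$$D=\min\{r\ge1:X_{1-k-r}^{l-r}=X_{1-k}^l\}.$$
Both $0$ and $D$ are candidates. Let $G$ be the distance from $D$ to the largest candidate below it, so that $1\le G\le D$.

**Lemma 1.** *For every source, $D$ has the law of $R_{k+l}$ and $G$ has the law of $R_k$. In particular,*
$$E\log(D/G)=\rho(k+l)-\rho(k).$$

*Proof:* The claim about $D$ is stationarity. On each cylinder $\{X_{1-k}^l=u\}$, the map $Sx=T^{-D(x)}x$ is the first return map of $T^{-1}$. Hence $S$ preserves $\mu$.

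Let $R^+$ be the least $r\ge1$ with $X_{1-k+r}^{r}=X_{1-k}^0$. Then $G=R^+\circ S$. The event $\{R^+=r\}$ is a shift of the event $\{R_k=r\}$, so $R^+$ and $G$ have the law of $R_k$. ∎

## IV. The Algorithms and Their Compression Ratios

### A. Sliding Window Lempel-Ziv (SWLZ) Algorithm

We use the version of [4], [1].

1. *Initialization:* Send the first $w$ symbols uncoded.
2. *Matching:* The next phrase is the longest prefix of the remaining data that has a copy starting at most $w$ positions earlier. If there is none, it is a single symbol.
3. *Coding:* A phrase of length $L$ costs $1+\min\{\lceil\log w\rceil+c_0\log(L+1),\ \beta L\}$ bits, where $c_0$ is a constant of the integer code.
4. *Sliding:* Advance the window by $L$ and return to step 2.

Let $R_{SW}(w)$ denote any limit point of the number of bits per symbol as the data length tends to infinity. Statements about $R_{SW}$ hold almost surely, for all limit points.

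**Lemma 2.** *For every source and all positive integers $n,u$,*
$$R_{SW}(w)\le\frac{\log w+O(\log(n+1))}{n}+(\beta+1)\,\mu(R_n>w).\tag{5}$$
*If $\log w\le\beta(n+u)$, then also*
$$R_{SW}(w)\ge\frac{\log w}{n+u}\Big(1-\frac{n+u}{u}\,\mu(R_n\le w)\Big).\tag{6}$$

The proof is in the Appendix. The argument for (5) is that of [4], [5].

### B. Rounded Pointer Lempel-Ziv (RPLZ) Algorithm

With $D$ and $G$ as in Lemma 1, put $e=\lfloor\log G\rfloor$ and $v=\lfloor D/2^e\rfloor$. Then
$$D-G<v2^e\le D,\qquad 1\le v\le 2D/G.\tag{7}$$
Thus $D$ is the least candidate that is at least $v2^e$. Candidates depend only on the past, so a decoder can recover $D$ from $e$ and $v$.

We use Elias codes [18]. They describe a positive integer $v$ in $\log v+2\log(1+\log v)+O(1)$ bits, and any integer $s$ in $2\log(1+|s|)+O(1)$ bits.

A *run* of the algorithm encodes $M$ symbols when the preceding $w$ symbols are known. Both $M$ and $w$ are known to the decoder.

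1. *Initialization:* Send an integer $J\ge0$ with $2^J\le w$. For $0\le j\le J$, send integers $k_j\in[1,w]$ and $e_j\in[0,w]$. This takes $O(\log^2(2w))$ bits.
2. *Partitioning:* Cut the data into blocks of length $2^J$. Complete the last block with arbitrary symbols.
3. *Matching and Coding:* A block of length $2^j$ receives a two-bit flag and is treated in one of three ways.
   - It is sent uncoded.
   - If $j\ge1$, it is split into halves, which are coded in turn.
   - It is copied. This is allowed if $D\le w-k_j$, where $D$ is computed with context length $k_j$. The encoder sends $e-e_j$ and $v$. The decoder finds $D$ and copies symbol by symbol.
4. *Sliding:* Advance the window past each block once it is coded.

The encoder makes all choices so as to minimize the total length. It therefore needs no knowledge of the source. Let $R_{RP}(w)$ be the upper limit, as $M\to\infty$, of the expected number of bits per symbol.

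To encode $x_1^N$ with no past available, send $x_1$ uncoded and make runs with $M=w=1,2,4,\dots$, shortening the last run as needed. This is a prefix code, and we denote its length by $\ell_N^*$. Each of its runs costs $O(w)$ bits on every input.

## V. Main Theorems on the Convergence Rate

**Theorem 1 (Achievability).** *For every regular law $f$ and every source in $\mathcal C(f)$,*
$$R_{RP}(w)\le h+(1+o(1))g'(\lambda_w),\qquad \frac{E\ell_N^*}{N}\le h+(1+o(1))g'(\lambda_N).$$

For the converse we give the code $N$ training symbols free of charge. A *code* is a sequence of length functions $\ell_N(x_1^N\mid x_{1-N}^0)$ that satisfy Kraft's inequality for each value of $x_{1-N}^0$. Ordinary uniquely decodable block codes are included. A sequence indexed by $n$ is *negligible* if it is $O(n^{-C})$ for every $C$.

**Theorem 2 (Converse).** *Let $f$ be a regular law with $h<1$. There is a probability distribution $\Pi$ on binary sources with the following properties.*

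*(i) For $\Pi$-almost every source, each of $\rho(n)$, $H_n$ and $\log p(n)$ equals $f(n)+o(g(n))$, and*
$$\mu\big(|\log R_n-f(n)|>\epsilon g(n)\big)$$
*is negligible for every $\epsilon>0$. In particular, the source is in $\mathcal C(f)$.*

*(ii) For every code and $\Pi$-almost every source,*
$$\frac{\ell_N}{N}\ge h+(1-o(1))g'(\lambda_N)\qquad(N\to\infty),$$
*both almost surely and in expectation.*

The code in (ii) may depend on $f$ and $\Pi$. Theorems 1 and 2 together determine the optimal universal rate. Along a subsequence of lengths, an upper bound on the number of words is enough.

**Corollary 1.** *Let $f$ be a regular law. Every source with $\log p(n)\le f(n)+o(g(n))$ satisfies*
$$\liminf_{N\to\infty}\frac{E\ell_N^*/N-h}{g'(\lambda_N)}\le1 .$$
*If $h<1$, no code achieves a smaller constant for all such binary sources.*

**Theorem 3 (Rate of SWLZ).** *Let the source be in $\mathcal C(f)$, where $f$ is a regular law of index $\alpha$. If $h>0$, assume in addition that*
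$$\mu\big(|\log R_n-f(n)|>\epsilon g(n)\big)=o\big(g(n)^2/n^2\big)\quad\text{for every }\epsilon>0.\tag{8}$$
*Then*
$$R_{SW}(w)=h+(1+o(1))\frac{g(\lambda_w)}{\lambda_w}=h+\Big(\frac1\alpha+o(1)\Big)g'(\lambda_w).$$

The sources of Theorem 2 satisfy (8). Under these hypotheses SWLZ therefore attains the optimal rate exactly when $\alpha=1$.

**Theorem 4 (Polynomial recurrence).**

*(i) For $d\ge1$ and every source in $\mathcal P(d)$,*
$$R_{SW}(w)=\Theta(w^{-1/d}\log w),\qquad R_{RP}(w)=O(w^{-1/d}).$$
*If $d>1$, then also $E\ell_N^*=O(N^{1-1/d})$.*

*(ii) For $d>1$ there are a finite alphabet, a constant $c>0$ and a distribution $\Pi$ on $\mathcal P(d)$ with the following property. For every code and $\Pi$-almost every source, $\ell_N\ge cN^{1-1/d}$ for all large $N$, both almost surely and in expectation.*

## VI. Proofs of the Main Theorems

### A. Achievability

*Proof of Theorem 1:* Fix $l=2^J\le w$ and $k=k_J\le w/2$, and take $e_J=0$. Copy a block if $D\le w/2$, and otherwise send it uncoded. Complete the last block with the true continuation of the source. The encoder does at least as well as this strategy.

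Since $\log(D/G)\ge0$, Lemma 1 and (7) bound the expected cost of a block by
$$\rho(k+l)-\rho(k)+O(\log\log w)+\beta l\,\mu(R_{k+l}>w/2).\tag{9}$$
This holds for every source.

Fix $\epsilon\in(0,1/4)$ and write $\lambda=\lambda_w$. Take $k=\lfloor(1-2\epsilon)\lambda\rfloor$ and $l\in(\epsilon\lambda/2,\epsilon\lambda]$. For large $w$ we have $f(k+l)\le(1-\epsilon')\log w$, with $\epsilon'>0$ fixed. By (3), the last term of (9) is $o(g(\lambda))$, and so is $\log\log w$. By (2) and concavity,
$$\rho(k+l)-\rho(k)\le l\,(h+g'(k))+o(g(\lambda)).$$
Also $g(\lambda)=O(l\,g'(\lambda))$. Hence a run of $M$ symbols has expected cost at most
$$M\Big(h+\big((1-2\epsilon)^{\alpha-1}+o(1)\big)g'(\lambda_w)\Big)+O(\lambda_w+\log^2w).\tag{10}$$
As $\epsilon$ is arbitrary, the first claim follows.

In the code $\ell_N^*$, the runs with $w<N/\lambda_N^2$ cost $O(N/\lambda_N^2)=o(Ng'(\lambda_N))$ bits in total. There are $O(\log N)$ other runs, and $\lambda_w\sim\lambda_N$ uniformly over them. Summing (10) proves the second claim. ∎

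**Remark 1.** The same rate is achievable if (2) is replaced by the entropy law $H_n=f(n)+o(g(n))$, with (3) retained. As a fourth coding option, send the rank of $D$ among the positive candidates, in the manner of [8]. Kac's lemma for the induced map on the context cylinder bounds the expected logarithm of this rank by $H_{k+l}-H_k$. So (9) holds with $H$ in place of $\rho$. By Theorem 2(i), the converse covers this class too.

### B. A Source with a Prescribed Recurrence Law

Let $f$ be a regular law with $h<1$. We first assign a feedback length to each time, so that a fraction of about $f'(m)$ of these lengths exceed $m$. Put
$$\gamma_j=(1-h)\exp(-\sqrt j)\qquad(j\ge0),$$
and for $j\ge1$ put
$$\delta_j=\gamma_{j-1}-\gamma_j,\qquad n_j=\min\{n\in\mathbb N:g'(n)\le\gamma_j\},\qquad m_j=\lceil n_j\delta_j\rceil .$$

Let $\vartheta=(\sqrt5-1)/2$, and fix $\theta\in[0,1)$. A time $t\in\mathbb Z$ has *level* $j$ if $\theta+t\vartheta\bmod1$ lies in $[\gamma_j,\gamma_{j-1})$. In that case let $a(t)$ be the $m_j$-th time of level $j$ before $t$. All other times have level $\infty$ and $a(t)=-\infty$.

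We call $t-a(t)$ the *span* of $t$. For a finite interval $I$ of integers, let
$$\phi(I)=\#\{t\in I:a(t)\notin I\}.$$

**Lemma 3.** *The following hold uniformly in $\theta$ and in intervals $I$ with $|I|\ge2$.*

*(a) As $m\to\infty$, the number of times in $I$ with span greater than $m$ is at least*
$$|I|\big(h+(1-o(1))g'(m)\big)-O(\log|I|).$$

*(b) If $|I|=n\to\infty$, then $\phi(I)=f(n)+o(g(n))$. Only the first $O(\log^2n)$ levels can contain a time $t\in I$ with $a(t)\in I$.*

The proof is in the Appendix.

Let $F$ be a table that assigns an independent fair bit to each finite binary word. At every time $t$ of finite level, impose the *rule*
$$x_t=x_{a(t)}\oplus F\big(x_{a(t)+1}^{t-1}\big).\tag{11}$$
The argument of $F$ is the *query* at time $t$.

Given $\theta$ and $F$, exactly $2^{\phi(I)}$ words on $I$ satisfy all the rules contained in $I$. Each time is the right end of at most one rule and the left end of at most one rule. Moreover, (11) can be solved for either end. So when $I$ is extended by one position on either side, all solutions have the same number of extensions, namely one or two.

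The uniform laws on these solution sets are therefore consistent, and they define a law $\nu_{\theta,F}$ on $\{0,1\}^{\mathbb Z}$. The same argument shows that $\phi$ is monotone under inclusion.

Let $P_\theta$ be the average of $\nu_{\theta,F}$ over $F$, and let $P$ be the average of $P_\theta$ over a uniform $\theta$. The shift takes $\nu_{\theta,F}$ to $\nu_{\theta+\vartheta,F}$, so $P$ is stationary. We take $\Pi$ to be its ergodic decomposition, so that $P=\int\mu\,d\Pi(\mu)$.

**Observation 2.** If $P(E_i)$ is negligible for a sequence of events $E_i$, then so is $\mu(E_i)$ for $\Pi$-almost every $\mu$. Indeed, $\int\sum_ii^C\mu(E_i)\,d\Pi<\infty$ for every integer $C$.

Under $P_\theta$ we can generate $X_I$ by *scanning* $I$ from left to right, revealing entries of $F$ as they are needed. Call $t$ *fresh* if $a(t)\notin I$, or if its query has not yet been used in the scan. Freshness is determined by the earlier symbols of the scan. Given those symbols, a fresh symbol is a fair bit, and any other symbol is determined.

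Let $\mathcal N(I,m)$ be the event that no word of length $m$ occurs twice in $X_I$.

**Lemma 4.** *For all large $m$, and all $\theta$ and $I$,*
$$P_\theta(\mathcal N(I,m)^c)\le|I|^2\,2^{-m^{\alpha/2}}.$$

*Proof:* Let $s$ be the first time in $I$ at which a second occurrence of an $m$-word is completed. Let $r$ be the distance to its first occurrence.

Every $t\in(s-m,s]$ of span greater than $m$ is fresh. Otherwise its query, which has length at least $m$, would give a repetition completed by time $t-1<s$. By Lemma 3(a) there are at least $m^{\alpha/2}$ such times, and each satisfies $X_t=X_{t-r}$.

For fixed $s$ and $r$, the probability that all these times are fresh and satisfy this equation is at most $2^{-m^{\alpha/2}}$. Sum over $s$ and $r$. ∎

The next lemma improves this rough bound to the exact recurrence law.

**Lemma 5.** *For every $\epsilon>0$, all large $n$ and all $\theta$,*
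$$P_\theta\big(\log R_n\le f(n)-\epsilon g(n)\big)\le2^{-n^{\alpha^2/5}}.$$

*Proof:* We may assume $\epsilon\le1/2$. Put
$$W=\lfloor2^{f(n)-\epsilon g(n)}\rfloor,\qquad m=\lceil n^{4/\alpha}\rceil,\qquad b=\lceil n^{\alpha/2}\rceil,\qquad\tau=nm,$$
$$I=(-W,n],\qquad I'=(-\tau-m,n],\qquad\mathcal N=\mathcal N(I',b).$$
For large $n$ we have $W\le2^n$ and $I'\subset I$.

*Step 1: removing the long rules.* Let $P'$ be defined like $P_\theta$, but with all rules of span greater than $m$ deleted. The consistency argument still applies.

In a word belonging to $\mathcal N(I,m)$, all times of span greater than $m$ are fresh. Their queries are also longer than those of the retained rules. Hence $P'$ and $P_\theta$ give such a word the same probability, and
$$P_\theta(R_n\le W)\le P_\theta(\mathcal N(I,m)^c)+P_\theta(\mathcal N^c)+P'(R_n\le W,\ \mathcal N).\tag{12}$$
By Lemma 4, the first two terms total at most $2^{2n+2-n^2}+n^{O(1)}2^{-n^{\alpha^2/4}}$.

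*Step 2: reduction to a collision.* On $\mathcal N$, an earlier copy of $X_1^n$ cannot lie inside $I'$, so it ends by time $-\tau$. The last event in (12) thus implies that $X_1^n$ is one of the at most $W$ words of length $n$ in $X_{(-W,-\tau]}$. Define
$$Q(u)=P'\big(X_1^n=u,\ \mathcal N\ \big|\ F,\ X_{(-W,-\tau]}\big).$$
The Cauchy–Schwarz inequality gives
$$P'(R_n\le W,\ \mathcal N)\le(W\Delta)^{1/2},\qquad\Delta=E\sum_uQ(u)^2.\tag{13}$$
Here $\Delta$ is the probability that two conditionally independent continuations $X$ and $X'$ after time $-\tau$ both satisfy $\mathcal N$ and agree on $[1,n]$.

The retained rules have span at most $m$. The continuations therefore depend on the conditioning only through $F$ and $X_{(-\tau-m,-\tau]}$. By consistency, we can generate the pair on $I'$ as follows:

- scan $I'$ to obtain $X$;
- give $X'$ the same first $m$ symbols;
- scan the rest of $I'$ to obtain $X'$, using the same table.

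In the second scan, call a time fresh if it has no rule, or if its query has been used in neither scan so far. At such a time $X'_t$ is a fair bit given everything already revealed.

*Step 3: the collision probability.* By Lemma 3(a), the interval $(-\tau,0]$ contains at least $n$ times without a rule. So the two sequences agree on all of it with probability at most $2^{-n}$.

Otherwise, let $s\in(-\tau,0]$ be their last disagreement. We claim that, on the collision event, every $t\in(s+b,n]$ with $a(t)<s$ is fresh in the second scan.

This is clear if $t$ has no rule. If it has one, the query of $X'$ at $t$ covers position $s$ and ends with the word
$$(X')_{t-b}^{t-1}=X_{t-b}^{t-1}.$$
Since both sequences satisfy $\mathcal N$, this word occurs nowhere else in either of them on $I'$. The only earlier query that could equal the present one is thus the query of $X$ at the same time $t$. These two queries differ at position $s$, which proves the claim.

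For fixed $s$ these times form a deterministic set. Its size is at least
$$\phi([s,n])-b-1\ge\phi([1,n])-b-1,$$
and at each of them $X'_t$ must equal $X_t$. Summing over $s$ and using Lemma 3(b), we get
$$\Delta\le2^{-n}+\tau\,2^{b+1-\phi([1,n])}\le2^{-f(n)+o(g(n))}.$$
The bound in (13) is therefore at most $2^{-\epsilon g(n)/3}$ for large $n$. Substitution in (12) completes the proof. ∎

### C. The Converse

*Proof of Theorem 2:* (i) By Lemma 3(b), the rules inside $[1,n]$ are determined by the positions of the first $O(\log^2n)$ levels. As $\theta$ varies, these positions change at $O(n\log^2n)$ values of $\theta$. For each fixed $F$, the number of possible $n$-words is thus at most
$$O(n\log^2n)\max_\theta2^{\phi([1,n])}=2^{f(n)+o(g(n))}.$$
So $P$-almost every sequence contains at most this many $n$-words. By the ergodic theorem, $\log p(n)\le f(n)+o(g(n))$ for $\Pi$-almost every source.

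By (1) and Markov's inequality, $\mu(\log R_n>f(n)+\epsilon g(n))$ is negligible. The lower tail is negligible by Lemma 5 and Observation 2, applied to each rational $\epsilon>0$. Hence $\rho(n)\ge f(n)-o(g(n))$, and (1) gives the remaining claims.

(ii) Fix $\epsilon\in(0,1/2)$. Consider the lengths $2^{i-1}<N\le2^i$, and put $n=\lceil(1+\epsilon)\lambda_{2^i}\rceil$. For some fixed $\epsilon'>0$ and all large $i$,
$$n\ge i,\qquad f(n)-\epsilon'g(n)\ge i+1 .$$

Let $B_i$ count the times $t\in[1,2^i]$ for which $X_{t-n}^{t-1}$ has an earlier copy within distance $2^{i+1}$. Lemma 5 and Markov's inequality give
$$P(B_i>2^i/n)\le n2^{-n^{\alpha^2/5}},$$
which is negligible in $i$.

Scan $(-N,N]$, and let $\Phi_N$ be the number of fresh times in $[1,N]$. A time in $[1,N]$ of span greater than $n$ is either fresh or counted by $B_i$. If $B_i\le2^i/n$, Lemma 3(a) therefore gives
$$\Phi_N\ge N\big(h+(1-o(1))g'(n)\big).\tag{14}$$
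Here we used that $1/n$ and $N^{-1}\log N$ are both $o(g'(n))$.

By the description of the scan, $P_\theta(X_1^N\mid X_{1-N}^0)=2^{-\Phi_N}$. Kraft's inequality, used as in Barron's lemma [19], yields
$$P_\theta(\ell_N\le\Phi_N-2i)\le2^{-2i}\,E\sum_{x_1^N}2^{-\ell_N(x_1^N\mid X_{1-N}^0)}\le2^{-2i}.$$
The union of these events over $N\le2^i$ has probability at most $2^{-i}$.

Finally, $g'(n)/g'(\lambda_N)\to(1+\epsilon)^{\alpha-1}>1-\epsilon$. With (14), this shows that the event
$$E_i=\Big\{\ell_N<N\big(h+(1-2\epsilon)g'(\lambda_N)\big)\text{ for some }N\in(2^{i-1},2^i]\Big\}$$
has negligible probability under $P$. By Observation 2, the same holds under $\Pi$-almost every source.

The Borel–Cantelli lemma gives the almost sure bound. Since $g'(\lambda_N)\ge i^{-C}$ for some $C$, we also have $\mu(E_i)=o(g'(\lambda_N))$, which gives the bound in expectation. Let $\epsilon\to0$ through rationals. ∎

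*Proof of Corollary 1:* By (1), condition (3) holds and $\rho(n)\le f(n)+o(g(n))$. Fix $\epsilon>0$, and let $l=l(k)$ be the power of two in $(\epsilon k/2,\epsilon k]$. There are infinitely many $k$ with
$$\rho(k+l)-\rho(k)\le l\,\big(h+(1+\epsilon)g'(k)\big).$$
Otherwise, summing along the iterates of $k\mapsto k+l(k)$ and using concavity would give $\rho(k)\ge hk+(1+\epsilon)g(k)-O(1)$ along those iterates.

For such a $k$, take $N=\lceil2^{f((1+2\epsilon)k)}\rceil$, and use $k$ and $l$ in all runs with $w\ge N/\lambda_N^2$. As in the proof of Theorem 1, (9) gives
$$E\ell_N^*/N\le h+(1+O(\epsilon)+o(1))g'(\lambda_N).$$
The last assertion follows from Theorem 2. ∎

### D. The Rate of SWLZ

*Proof of Theorem 3:* We first check that, for every $\epsilon>0$,
$$\mu\big(\log R_n>f(n)+\epsilon g(n)\big)=o\Big(\frac{g(n)}n\Big),\qquad\mu\big(\log R_n<f(n)-\epsilon g(n)\big)=o\Big(\frac{g(n)^2}{f(n)^2}\Big).\tag{15}$$
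For $h>0$ both bounds follow from (8). For $h=0$ the first is (3). To get the second, let $B$ be the event in (3). Jensen's inequality and $ER_n\le|A|^n$ give
$$E[\log R_n;B]\le\beta n\,\mu(B)+1=o(g(n)).$$
Thus $E(\log R_n-g(n))^+=o(g(n))$. With (2), this gives $E|\log R_n-g(n)|=o(g(n))$, which proves the second bound.

Now fix $\epsilon\in(0,1/4)$, write $\lambda=\lambda_w$, and put
$$u=\lfloor\epsilon\lambda g(\lambda)/f(\lambda)\rfloor,\qquad n_-=\lfloor\lambda\rfloor-u,\qquad n_+=\lceil\lambda\rceil+u .$$
Then $u\to\infty$ and $u\le\epsilon\lambda$. On $[\lambda/2,2\lambda]$ the derivative $f'$ is at least a constant multiple of $f(\lambda)/\lambda$. So $f(n_-)$ and $f(n_+)$ each differ from $\log w=f(\lambda)$ by at least a constant multiple of $\epsilon g(\lambda)$. By (15),
$$\mu(R_{n_-}>w)=o(g(\lambda)/\lambda),\qquad\mu(R_{n_+}\le w)=o(g(\lambda)^2/f(\lambda)^2).$$

Apply (5) with $n_-$, and (6) with $n_+$ and $u$. The hypothesis of (6) holds for large $w$, because (2) and $\rho(n)\le\beta n$ force $h<\beta$. Both bounds equal
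$$\frac{f(\lambda)}\lambda\Big(1+O\Big(\frac{\epsilon g(\lambda)}{f(\lambda)}\Big)\Big)+o\Big(\frac{g(\lambda)}\lambda\Big)=h+(1+O(\epsilon)+o(1))\frac{g(\lambda)}\lambda .$$
Let $\epsilon\to0$. ∎

### E. Polynomial Recurrence

*Proof of Theorem 4:* (i) Take $J=\lfloor d^{-1}\log w\rfloor-1$, $k_j=2^j$ and $e_j=\lfloor jd\rfloor$. Copy a block if $D\le w/2$. Otherwise split it, or send it uncoded if it is a single symbol.

Apart from the cost of its halves, a block of length $2^j$ costs $O(Y)$ bits, where
$$Y=1+|\log D-jd|+|\log G-jd|.$$
By Lemma 1 and (4), $Y$ has exponential tails, uniformly in $j$. Integrating the tail gives $E[Y;B]=O(\pi\log(2/\pi))$ whenever $\mu(B)\le\pi\le1$.

A block with $j<J$ is reached only if its parent was not copied. The probability of this is
$$\mu(R_{2^{j+2}}>w/2)=O(2^{-(J-j)d\sigma}).$$
Since $d\sigma>1$, the total expected cost of a block of length $2^J$ is
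$$O\Big(\sum_{i\ge0}2^i(i+1)2^{-id\sigma}\Big)=O(1).$$
Hence $R_{RP}(w)=O(w^{-1/d})$. For $d>1$, summing $O(w^{1-1/d}+\log^2(2w))$ over the runs gives the bound on $E\ell_N^*$.

This procedure also cuts each block of length $2^J$ into $O(1)$ pieces on average. Each piece is a single symbol or has a copy within distance $w$, so SWLZ starts at most one phrase in it. Average over the $2^J$ offsets of the partition and apply the ergodic theorem. This shows that SWLZ uses $O(w^{-1/d})$ phrases per symbol. Concavity of the logarithm then bounds their cost by $O(w^{-1/d}\log w)$ bits per symbol.

For the lower bound, take $n=u=\lceil Kw^{1/d}\rceil$ in (6). By (4), we can choose $K$ so large that $\mu(R_n\le w)\le1/4$.

(ii) We use a random Toeplitz sequence. Let $\omega$ be a uniform 2-adic integer, with digits indexed from $0$. Put $b_j=\lfloor d(j+1)\rfloor$ for $j\ge-1$. Here the level of $t$ is the index $j$ of the lowest nonzero digit of $\omega+t$. For a time $t$ of level $j$, let
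$$X_t=\Big(j\bmod2,\ \ \text{the digits of }\omega+t\text{ with indices in }[b_{j-1},b_j),\ \ F_j\big((\omega+t)\bmod2^{b_j}\big)\Big).\tag{16}$$
The table $F_j$ has $q_j=2^{b_j-j-1}$ entries, and all entries of all tables are independent fair bits. The alphabet is finite and the process is stationary. Let $\Pi$ be its ergodic decomposition.

If $n\le2^J$, an $n$-block contains at most one time of level $J$ or more. Given the tables, the position of that time and all other symbols are determined by $\omega\bmod2^{b_{J-1}}$. Hence $p(n)=O(n^d)$ for $\Pi$-almost every source. By (1), the first bound of (4) holds with $\sigma=1$.

Next, let $n\ge2^{J+1}$, and suppose that $X_{1-r}^{n-r}=X_1^n$. If the lowest nonzero digit of $r$ had index $i<J$, we could choose $t\in[1,n]$ of level $i+1$. Then $t-r$ would have level $i$, contradicting the first coordinate of (16). So $2^J$ divides $r$, and the shift by $r$ preserves all levels below $J$.

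The second coordinate now shows, by induction on $j<J$, that $2^{b_j}$ divides $r$. Thus, for a constant $c_1>0$,
$$R_n\ge c_1n^d\quad\text{for all }n.\tag{17}$$
This gives the second bound of (4).

Finally, let $j$ be the least index with $2^{b_j}\ge2N$. The times of level $j$ in $(-N,N]$ use distinct table entries. At least $K_N=\lfloor N/2^{j+1}\rfloor=\Theta(N^{1-1/d})$ of them lie in $[1,N]$. Given $\omega$ and $X_{1-N}^0$, every value of $X_1^N$ therefore has probability at most $2^{-K_N}$.

By Kraft's inequality, $\ell_N\le K_N/2$ has probability at most $2^{-K_N/2}$, which is negligible. Observation 2 applies to this process too, and it gives both conclusions. ∎

## VII. Entropy Dimension and Recurrence Times

The entropy dimension of a source is $\inf\{s:H_n/n^s\to0\}$. For $0<\alpha<1$, Theorem 2(i) provides ergodic sources of entropy dimension $\alpha$ with $\log R_n\sim n^\alpha$ almost surely. This is the behavior conjectured in [1]. Read as a statement about all sources of that dimension, however, the conjecture is false.

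Jung, Lee and Park [20] earlier studied atom sizes and return times in subshifts of positive topological entropy dimension, and found that the exponent of atom sizes can differ from that dimension. Other ergodic sources with power-law block entropy appear in [21].

**Proposition 1.** *For every $\alpha\in(0,1)$ there is a source with $H_n=\Theta(n^\alpha)$ and $\log p(n)=\Theta(n^\alpha)$ such that, almost surely,*
$$\frac{\log R_n}{\log n}\to\frac1{1-\alpha}.$$

*Proof:* Take $d=1/(1-\alpha)$ in (16). Instead of choosing $F_j$ at random, read its $q_j$ entries at time $t$ from the digits of $\omega+t$ with indices in
$$Z_j=[4^{b_j},\,4^{b_j}+q_j).$$
These sets are disjoint, and their union has density zero. The process is a factor of the ergodic map $\omega\mapsto\omega+1$, so it is ergodic.

Let $n\le2^J<2n$. For $t\in[1,n]$, the digits of $\omega+t$ of index at least $J$ change at most once, at a time determined by $\omega\bmod2^J$. The symbols of level at most $J/d$ are therefore determined by $\omega\bmod2^{b_{J-1}}$ and by
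$$2\sum_{j\le J/d}q_j=O(n^\alpha)$$
further bits. There are $O(n^\alpha)$ other symbols. Hence $\log p(n)=O(n^\alpha)$.

Let $j$ be the largest index with $2^{b_j}\le n$, and condition on the digits of $\omega$ below index $4^{b_j}$. With probability at least $1/2$, adding any $t\in[1,2^{b_j}]$ leaves the higher digits unchanged. In that case $X_1^n$ reveals all $q_j$ digits of $\omega$ in $Z_j$. So $H_n\ge q_j/2=\Theta(n^\alpha)$.

The bound (17) still holds, since it used only the first two coordinates of (16). For the upper bound, let $J_n$ be the largest level in $[1,n]$. We have $J_n\ge\lfloor\log n\rfloor$ and $\mu(J_n\ge j)\le n2^{-j}$. The Borel–Cantelli lemma along powers of two gives $J_n\sim\log n$ almost surely.

For $t\in[1,n]$, the digits of $\omega+t$ above index $J_n$ are those of $\omega$. Let $i_n$ be the least index that is at least $b_{J_n}$, lies outside $\bigcup_jZ_j$, and carries the digit $1$ in $\omega$. By the strong law of large numbers, $i_n\sim d\log n$ almost surely.

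Subtracting $2^{i_n}$ changes only this digit, and none of $X_1,\dots,X_n$ depends on it. Therefore $R_n\le2^{i_n}$. ∎

## VIII. Conclusion

Under a regular recurrence law $f$ with $h<1$ and the tail condition (3), the optimal universal compression rate is the slope of the tangent to $f$ at the match length. Under the hypotheses of Theorem 3, SWLZ attains the slope of the chord. Its redundancy is too large by the factor $1/\alpha$, and under polynomial recurrence the loss is logarithmic in the window size. Rounding the pointers removes the loss in both cases.

Several questions remain open. Theorem 4 gives only the order of the optimal rate, and we have not treated other slowly varying laws such as $g(n)=\log^2n$. Our achievability bounds are in expectation, and we have not optimized the running time of the encoder. The sources of Theorem 2 are ergodic, but we have not shown that they are totally ergodic, as was asked for in [1].

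## Appendix

*Proof of Lemma 2:* Consider $N$ symbols, with $N\to\infty$. Call an $n$-block *bad* if it has no earlier copy within distance $w$. By the ergodic theorem, for one of the $n$ offsets, the partition into $n$-blocks has a fraction at most $\mu(R_n>w)+o(1)$ of bad blocks.

A phrase that starts in a good block reaches the last position of that block. So the phrases containing no such last position lie in bad blocks or in the two boundary pieces. They cost at most $\beta+1$ bits per symbol.

The other phrases number $z\le N/n$. By concavity they cost at most
$$z(\log w+2)+c_0z\log(1+N/z)$$
bits. This expression increases with $z$, and (5) follows.

For (6), consider a phrase of length $L>n+u$. It contains $L-n+1\ge Lu/(n+u)$ starting points of good $n$-blocks. By the ergodic theorem, such phrases cover a fraction at most $\frac{n+u}u\mu(R_n\le w)+o(1)$ of the data. Every other phrase, of length $L\le n+u$, costs at least
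$$\min\{\log w,\beta L\}\ge\frac{L\log w}{n+u}$$
bits. ∎

*Proof of Lemma 3:* We use the discrepancy bound for the golden rotation [22, Ch. 2, Thm. 3.4]. Among any $n\ge2$ consecutive integers $t$, the number with $\theta+t\vartheta$ in an arc $B$ of the circle is $n|B|+O(\log n)$, with an absolute constant.

As $j\to\infty$ we have $\gamma_{j-1}\sim\gamma_j$ and $\delta_j\sim\gamma_j/(2\sqrt j)$. Also $\gamma_j\ge g'(n_j)\ge1/n_j$ for large $j$. Hence, for large $j$,
$$j=O(\log^2n_j),\qquad n_j^{\alpha/2}\le m_j\le n_j.\tag{18}$$
The discrepancy bound then shows that the times of level $j$ have span $(1+o(1))n_j$, uniformly.

For an integer $s\ge0$, put
$$\Gamma(s)=\sum_{j:\,n_j>s}\delta_j .$$
For $s\ge1$, the condition $n_j>s$ is equivalent to $\gamma_j<g'(s)$. If $j$ is the first such index, then $\Gamma(s)=\gamma_{j-1}$. Therefore $\Gamma(s)\sim g'(s)$.

(a) Fix $\epsilon>0$, and let $s=\lceil(1+\epsilon)m\rceil$. For large $m$, all levels with $n_j>s$ have span greater than $m$. Together with level $\infty$, they correspond to one arc of length $h+\Gamma(s)$. Apply the discrepancy bound and let $\epsilon\to0$.

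(b) Let $c_j$ be the number of times of level $j$ in $I$. Exactly $(c_j-m_j)^+$ of them have $a(t)\in I$. By (18), there is $K=O(\log^2n)$ such that $n_j\ge m_j\ge n$ for all $j>K$. This proves the second assertion.

Applying the discrepancy bound to the first $K$ levels gives
$$\phi(I)=n-\sum_j\delta_j(n-n_j)^++O(\log^3n)=hn+\sum_{s=0}^{n-1}\Gamma(s)+O(\log^3n).$$
The last sum is asymptotic to $g(n)$, and $\log^3n=o(g(n))$. ∎

## References

[1] S. Jain and R. K. Bansal, "On match lengths, zero entropy and large deviations, with application to sliding window Lempel-Ziv algorithm," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1411.1339.

[2] A. D. Wyner and J. Ziv, "Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] D. S. Ornstein and B. Weiss, "Entropy and data compression schemes," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

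[4] A. D. Wyner and J. Ziv, "The sliding-window Lempel-Ziv algorithm is asymptotically optimal," *Proc. IEEE*, vol. 82, 1994.

[5] T. Jacob and R. K. Bansal, "Almost sure optimality of sliding window Lempel-Ziv algorithm and variants revisited," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] W. Hilberg, "Der bekannte Grenzwert der redundanzfreien Information in Texten – eine Fehlinterpretation der Shannonschen Experimente?" *Frequenz*, vol. 44, 1990.

[7] P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[8] Y. Hershkovits and J. Ziv, "On sliding-window universal data compression with limited memory," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[9] J. Ziv, "A universal prediction lemma and applications to universal data compression and prediction," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[10] Ł. Dębowski, "Regular Hilberg processes: An example of processes with a vanishing entropy rate," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1508.06158.

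[11] C. Mauduit and C. G. Moreira, "Complexity of infinite sequences with zero entropy," *Acta Arith.*, vol. 142, 2010.

[12] T. Kociumaka, G. Navarro and N. Prezza, "Toward a definitive compressibility measure for repetitive sequences," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[13] N. Stucky-Mack, "Counting words of polynomially bounded complexity," arXiv:2611.35538, 2026.

[14] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[15] S. W. Golomb, *Shift Register Sequences*. Holden-Day, 1967.

[16] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947.

[17] F. Durand, B. Host and C. Skau, "Substitutional dynamical systems, Bratteli diagrams and dimension groups," *Ergodic Theory Dynam. Systems*, vol. 19, 1999.

[18] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

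[19] A. R. Barron, *Logically Smooth Density Estimation*, Ph.D. dissertation, Stanford University, 1985.

[20] U. Jung, J. Lee and K. K. Park, "Constructions of subshifts with positive topological entropy dimension," arXiv:1601.07259, 2016.

[21] Ł. Dębowski, "Multiperiodic processes: Ergodic sources with a sublinear entropy," arXiv:2302.09049, 2023.

[22] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
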